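\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bp}{\beta^{\mathsf{pop}}}
\newcommand{\bo}{\beta^{\mathsf{ols}}}
\newcommand{\hbo}{\hat\beta^{\mathsf{ols}}}
\newcommand{\hbs}{\hat\beta^{\mathsf{sls}}}
\newcommand{\hbc}{\hat\beta^{\mathsf{csls}}}
\newcommand{\hS}{\widehat\Sigma}

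\title{The Exact Rate of Scaled Least Squares\\ and a Minimax Optimal Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaled least squares (SLS) solves a generalized linear problem approximately by rescaling the ordinary least squares estimator. For $n$ observations of $p$ sub-Gaussian covariates and well-spread coefficients, Erdogdu, Bayati and Dicker bounded its sup-norm error by a multiple of $1/p+\sqrt{p\log(n)/n}$. We prove that under their hypotheses the error is at most of order $1/p+\sqrt{\log(p)/n}+p/n$, and that the last term disappears when the whitened covariates have independent coordinates. We give matching lower bounds for both rates, at all sample and sub-sample sizes above a constant multiple of $p$. In particular, the bias $1/p$ cannot be removed by a better analysis. We remove it by changing the estimator. If the loss has one more derivative, a correction computed from $n/p$ rows, at cost $O(n)$ per iteration, attains the minimax rate $\sqrt{\log(p)/n}$ throughout the range $n\ge p^2\log p$ in which the bias dominates.
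\end{abstract}

\section{Introduction}

A generalized linear problem asks for the minimizer $\bp$ of the risk
\begin{equation}
R(\beta)=\E\big[\Psi(\ip{x,\beta})-y\ip{x,\beta}\big],\qquad \beta\in\R^p,
\end{equation}
given $n$ independent copies of $(y,x)$. Logistic regression is the case $\Psi(s)=\log(1+e^s)$. If $x$ is Gaussian, then $\bp$ is a multiple of the ordinary least squares (OLS) vector $\bo$. Erdogdu, Bayati and Dicker \cite{EBD} showed that this stays approximately true for many other designs, provided that the entries of $\bp$ are of order $p^{-1/2}$. Their Scaled Least Squares (SLS) estimator computes OLS and then finds the multiple by a scalar root search. A step of this search costs $O(n)$, whereas a gradient of the empirical risk costs $O(np)$.

Let $m\le n$ be the number of rows used to estimate the covariance matrix. The main theorem of \cite{EBD}, Theorem 5.4 there, states that with high probability
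\begin{equation}\label{eq:old}
\|\hbs-\bp\|_\infty\lesssim\frac1p+\sqrt{\frac{p}{\min\{n/\log n,\ m\}}}.
\end{equation}
This guarantee has two weaknesses. The zero vector already has error $O(p^{-1/2})$, so \eqref{eq:old} is uninformative until the sample size exceeds $p^2$. Also, the first term does not decrease with more data. We show that the first weakness comes from the analysis and the second from the estimator, and we address both.

\begin{enumerate}
\item For the same estimator, under the same hypotheses, and for all $m\ge Cp$, we prove
\begin{equation}\label{eq:new}
\|\hbs-\bp\|_\infty\lesssim\frac1p+\sqrt{\frac{\log p}{m}}+\frac{\Gamma}{m}.
\end{equation}
Here $\Gamma$ measures the fluctuations of quadratic forms of the design. One always has $\Gamma\lesssim p$. For independent whitened coordinates $\Gamma\lesssim\sqrt p$, and the last term can be dropped.

\item We show that \eqref{eq:new} is the exact worst-case rate of SLS, jointly in $n$, $m$, $p$ and $\Gamma$.

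\item For logistic regression with independent whitened coordinates, we lower the first term to $p^{-3/2}$.

\item We construct a corrected estimator (CSLS) with the same order of cost as SLS. Assuming one more derivative of $\Psi$, we prove that for $m\ge p^2\log p$,
\[
\|\hbc-\bp\|_\infty\lesssim\sqrt{\frac{\log p}{m}}.
\]
For $m=n$, no estimator has a better rate.

\item We show that for smooth losses with $\Psi''>0$ and large $p$, the hypothesis of \cite{EBD} on the scale equation follows from the others.
\end{enumerate}

Section \ref{sec:prelim} lists the assumptions. Section \ref{sec:identity} derives the identity behind the correction, and Section \ref{sec:alg} turns it into an algorithm. The theorems are stated in Section \ref{sec:theory} and their limits are discussed in Section \ref{sec:disc}. The longer proofs are in the appendices.

\subsection{Related work}

Exact proportionality is due to Brillinger \cite{Bri} for Gaussian designs and to Li and Duan \cite{LD} for designs with linear conditional means. The approximate version in \cite{EBD} rests on the zero-bias transformation \cite{GR}. Goldstein and Wei \cite{GW} bound a related bias by Stein discrepancies. Wang et al.\ \cite{WGG} extend SLS to combinations of non-linear regressions. For bounded covariates, a different normalization from ours, they obtain the sup-norm rate $p^{-1/2}+\sqrt{p/n}$, with no factor $\log n$. A locally private version appears in \cite{WHZ}. For non-Gaussian designs, all these bounds contain a term that does not vanish as $n\to\infty$.

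Our proof of \eqref{eq:new} needs coordinatewise control of OLS without a linear model. Its bias of order $p/n$ is known \cite{Mam,CKR}. The closest work is by Chang, Kuchibhotla and Rinaldo \cite{CKR}. They observe that the leading bias is governed by the variance of $\|\Sigma^{-1/2}x\|_2^2$, and so is $O(\sqrt p/n)$ for independent coordinates. Their normal approximations require $p=o(n^{2/3})$. Lin et al.\ \cite{LSM} expand general $Z$-estimators, including the empirical risk minimizer, in essentially the same range.

To reach $p\asymp n$ we borrow from random matrix theory: the martingale decomposition of bilinear resolvent forms \cite{BMP}, the variance condition on quadratic forms \cite{BZ}, and the leave-one-out calculation of inversion bias \cite{DLDM}. Anisotropic local laws \cite{KY,FMPW,MM} control such forms much closer to the spectrum than we need, but are usually stated up to factors $n^{\epsilon}$. An exact rate requires sub-Gaussian tails with no such loss, and we prove these directly.

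The correction uses Stein's device of deleting one summand \cite{CGS}. Using Stein identities as control variates is an established Monte Carlo technique \cite{AC,OGC}. There the density is known up to normalization, whereas we use only two conditional moments.

\section{Preliminaries and notation}\label{sec:prelim}

The pairs $(y_i,x_i)$, $i\in[n]$, are independent copies of $(y,x)$, where $\E x=0$, $\E xx^T=\Sigma$ and $p\ge3$. No model for $y$ given $x$ is assumed. The index $i$ refers to observations and $j$ to coordinates. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are operator norms. We write $Z$ for a standard normal variable and $\|\xi\|_{\psi_2}=\sup_{s\ge1}s^{-1/2}\|\xi\|_{L^s}$. Set
\begin{gather*}
w=\Sigma^{-1/2}x,\qquad \theta=\Sigma^{1/2}\bp,\qquad \zeta=\E[wy],\qquad \bo=\Sigma^{-1/2}\zeta,\\
W=\ip{w,\theta},\qquad W_{-j}=W-\theta_jw_j,\qquad a=\E\Psi''(W),\qquad c_\Psi=1/a.
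\end{gather*}
Stationarity of $R$ at $\bp$ means that $\zeta=\E[w\Psi'(W)]$. We measure the failure of proportionality by
\[
r=\zeta-a\theta,\qquad \Delta=\|\bo-a\bp\|_\infty=\|\Sigma^{-1/2}r\|_\infty .
\]

Let $S\subset[n]$ have size $m$ and be independent of the data. Put
\[
\hS=\frac1m\sum_{i\in S}x_ix_i^T,\qquad \hbo=\hS^{-1}\frac1n\sum_{i=1}^nx_iy_i .
\]
The SLS estimator is $\hbs=\hat c\,\hbo$, where $\hat c$ is a root of
\begin{equation}\label{eq:scale}
\frac cn\sum_{i=1}^n\Psi''\big(c\ip{x_i,\hbo}\big)=1 .
\end{equation}
For $v\in\R^p$ let $f_v(c)=c\,\E\Psi''(c\ip{w,v})$. We use the following assumptions.

\begin{itemize}
\item[(A1)] $\|y\|_{\psi_2}\le\gamma$, and $\|\ip{w,u}\|_{\psi_2}\le\kappa$ for all unit vectors $u$.
\item[(A2)] The eigenvalues of $\Sigma$ lie in $[1/\rho,\rho]$, and $\max\{\|\bp\|_\infty,\|\theta\|_\infty\}\le\tau/\sqrt p$.
\item[(A3)] $|\Psi''|\le b$, and $\Psi''$ is $k$-Lipschitz.
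\item[(A4)] For some $\bar c,\delta,\upsilon>0$ we have $c_\Psi\in(0,\bar c]$, $f_\zeta(\bar c)\ge1+\delta$, and $f_\zeta(c)-f_\zeta(c')\ge\upsilon(c-c')$ whenever $0\le c'\le c\le\bar c$.
\item[(A5)] $\E[w_j\mid W_{-j}]=0$ and $\E[w_j^2\mid W_{-j}]=1$ for all $j$.
\item[(A6)] $\Psi'''$ exists and is $k$-Lipschitz.
\end{itemize}

Assumptions (A1)--(A5) are those behind \eqref{eq:old}. The constants in \eqref{eq:old} involve $\sqrt p\|\bp\|_\infty$ and $\|\Sigma^{\pm1/2}\|_\infty$, and bounds on these imply (A2). The condition $c_\Psi\in(0,\bar c]$ is implicit in \cite{EBD}, where one symbol denotes both $1/a$ and the root of $f_\zeta=1$. These numbers can differ for non-Gaussian designs, and like \cite{WGG} we keep them apart. Independent coordinates of $w$ imply (A5). Assumption (A6), also made in \cite{WHZ}, is not needed for \eqref{eq:new}.

Finally, define
\[
\Gamma^2=\sup\big\{\Var(w^TMw):\ M=M^T,\ \|M\|_2\le1\big\}.
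\]
Under (A1), $\Gamma\le(\E\|w\|_2^4)^{1/2}\le4\kappa^2p$. If the coordinates of $w$ are independent, then
\[
\Var(w^TMw)=\sum_jM_{jj}^2(\E w_j^4-1)+2\sum_{j\ne j'}M_{jj'}^2\le Cp,
\]
so $\Gamma\le C\sqrt p$. The same holds if $w$ has a bounded Poincar\'e constant.

Constants $C$, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on the constants of the assumptions in force, and on the exponent $D$ where one appears. They may change from line to line.

\section{The bias of OLS is the mean of a small random variable}\label{sec:identity}

Each $r_j$ is of order $1/p$ at most, but its definition expresses it as the mean of a variable of order one. We look for an unbiased estimate of $r_j$ that is itself of order $1/p$. For a function $g$ with locally Lipschitz derivative, define
\begin{equation}\label{eq:H}
H_g(s,u,v)=u\,[g(s)-g(s-uv)]-v(u^2-1)\,g'(s-uv)-v\,g'(s),
\end{equation}
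and write $H=H_{\Psi'}$.

\begin{proposition}\label{prop:identity}
We have
\begin{equation}\label{eq:Hint}
H_g(s,u,v)=v^2\int_0^1(\lambda u^3-u)\,g''(s-\lambda uv)\,d\lambda .
\end{equation}
If (A1), (A2) and (A5) hold and $|g''(s)|\le L(1+|s|)$ almost everywhere, then
\begin{equation}\label{eq:stein}
\E[w_jg(W)]-\theta_j\E g'(W)=\E H_g(W,w_j,\theta_j)=O(L\theta_j^2).
\end{equation}
\end{proposition}

\begin{proof}
With $s_0=s-uv$ we have
\[
H_g=u\,[g(s)-g(s_0)-uv\,g'(s_0)]-v\,[g'(s)-g'(s_0)].
\]
Taylor's formula applied to each bracket gives \eqref{eq:Hint}. By (A5), the variables $w_jg(W_{-j})$ and $(w_j^2-1)g'(W_{-j})$ have mean zero, which gives the equality in \eqref{eq:stein}. The bound follows from \eqref{eq:Hint}, (A1) and $\|\theta\|_2\le\tau$.
\end{proof}

Under (A3), the choice $g=\Psi'$ yields
\begin{equation}\label{eq:r}
r_j=\E H(W,w_j,\theta_j),\qquad \|r\|_2\le\frac{C}{\sqrt p},\qquad \Delta\le\frac{C\|\Sigma^{-1/2}\|_\infty}{p}.
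\end{equation}
The last bound recovers Theorem 5.1 of \cite{EBD}. What we gain is the pointwise bound $|H(s,u,v)|\le kv^2(|u|^3+|u|)$, which allows $r$ to be estimated from few rows. Formula \eqref{eq:Hint} also gives the leading term of $r$, an instance of the cumulant expansions of Barbour \cite{Bar}.

\begin{proposition}\label{prop:leading}
Assume (A1)--(A3) and (A6), and let $w$ have independent coordinates. Then
\[
r_j=\tfrac12\theta_j^2\,\E[w_j^3]\ \E\Psi'''(\|\theta\|_2Z)+O(p^{-3/2}).
\]
In particular, $\|r\|_\infty\le Cp^{-3/2}$ if $\Psi''$ is even, as in logistic regression.
\end{proposition}

\begin{proof}
Assume $\theta\ne0$, since otherwise $r=0$. Insert \eqref{eq:Hint} in \eqref{eq:r} and replace the argument of $\Psi'''$ by $W_{-j}$. This costs $O(|\theta_j|^3)$, and by independence it leaves $\frac12\theta_j^2\E[w_j^3]\E\Psi'''(W_{-j})$. Replacing $W_{-j}$ by $W$ costs $O(|\theta_j|^3)$ again.

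For independent centered $\xi_j$ of total variance $\sigma^2$ and $1$-Lipschitz $h$, the $L^1$ Berry--Esseen bound \cite[Chapters 3--4]{CGS} states that $|\E h(\sum_j\xi_j)-\E h(\sigma Z)|\le3\sigma^{-2}\sum_j\E|\xi_j|^3$. Hence $|\E\Psi'''(W)-\E\Psi'''(\|\theta\|_2Z)|\le C\|\theta\|_\infty$, which proves the expansion. If $\Psi''$ is even, then $\Psi'''$ is odd and the leading term vanishes.
\end{proof}

\section{CSLS: Corrected Scaled Least Squares estimator}\label{sec:alg}

The vector $\bo-\Sigma^{-1/2}r=a\bp$ is exactly proportional to $\bp$. Algorithm \ref{alg} therefore alternates between rescaling and subtracting an estimate of $\Sigma^{-1/2}r$.

\begin{algorithm}[ht]
\caption{CSLS: Corrected Scaled Least Squares}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} Data $(y_i,x_i)_{i=1}^n$; sets $S,T\subset[n]$ independent of the data, with $|S|=m$ and $|T|=\ell=\lceil m/p\rceil$; the search bound $\bar c$.
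\STATE \textbf{Step 1.} Compute $\hS$ and $\eta^{(0)}=\hbo$. For $i\in T$, compute $\hat w_i=\hS^{-1/2}x_i$.
\STATE \textbf{Step 2.} For $q=0,1,\dots,Q$, where $Q=\lceil2\log m/\log p\rceil$:
\STATE \qquad find $c_q\in(0,\bar c]$ with $\frac{c_q}{\ell}\sum_{i\in T}\Psi''(c_q\ip{x_i,\eta^{(q)}})=1$;
\STATE \qquad set $\beta^{(q)}=c_q\eta^{(q)}$ and $\eta^{(q+1)}=\hbo-\hS^{-1/2}\hat r(\beta^{(q)})$, where
\[
\hat r_j(\beta)=\frac1\ell\sum_{i\in T}H\big(\ip{x_i,\beta},\ \hat w_{ij},\ (\hS^{1/2}\beta)_j\big).
\]
\STATE \textbf{Output:} $\hbc=\beta^{(Q)}$.
\end{algorithmic}
\end{algorithm}

We use the algorithm when $m\ge p^2\log p$. This is exactly the range in which $1/p\ge\sqrt{\log(p)/m}$. Beyond the least squares fit, Step 1 then costs $O(p^3+\ell p^2)=O(mp)$. This is at most the order of the cost of the fitted values that SLS needs in \eqref{eq:scale}. A round of Step 2 costs $O(\ell p+p^2)=O(m)$, plus a scalar root search at $O(m/p)$ per evaluation. The number of rounds is bounded if $m$ is polynomial in $p$.

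Step 1 does not involve $\Psi$. Once it is done, a new loss can be fitted from $\lceil m/p\rceil$ unlabeled rows. Estimating $\E[w\Psi'(W)]$ by a plain average over these rows would give noise of order $\sqrt{p/m}$ in each coordinate, and the control variates in \eqref{eq:H} avoid this loss.

\section{Theoretical results}\label{sec:theory}

We first bound the error of OLS in a fixed direction. The response is arbitrary, and $m$ may be proportional to $p$.

\begin{proposition}\label{prop:ols}
Assume (A1) and $m\ge Cp$. There is a deterministic $\alpha\in[1,1+2p/m]$, equal to $1$ if $m=n$, with the following property. For every unit vector $u$ and every $1\le t\le m/C$, with probability at least $1-Ce^{-t}$,
\[
\big|\ip{u,\Sigma^{1/2}(\hbo-\alpha\bo)}\big|\le C\Big(\sqrt{\frac tm}+\frac\Gamma m\Big).
\]
\end{proposition}

The errors in the scalars $\alpha$ and $\hat c$ are at most of order $\sqrt{p/m}+\sqrt p\,\Delta$. They multiply coefficients of order $p^{-1/2}$, so the factor $\sqrt p$ cancels. This leads to our first main result.

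\begin{theorem}\label{thm:upper}
Assume (A1)--(A4), $m\ge Cp$ and $1\le t\le p$. With probability at least $1-Ce^{-t}$, equation \eqref{eq:scale} has a root in $(0,\bar c]$, and every such root gives
\[
\|\hbs-\bp\|_\infty\le C\Big(\Delta+\sqrt{\frac{t+\log p}{m}}+\frac\Gamma m\Big).
\]
\end{theorem}

Assumption (A5) is needed only to bound $\Delta$. Combining the theorem with \eqref{eq:r}, Proposition \ref{prop:leading} and the bounds on $\Gamma$, and taking $t=\min\{p,D\log p\}$, gives the following rates.

\begin{corollary}\label{cor}
Assume (A1)--(A5), $\|\Sigma^{-1/2}\|_\infty\le\rho$ and $m\ge Cp$, and fix $D\ge1$. With probability at least $1-Cp^{-D}$,
\[
\|\hbs-\bp\|_\infty\lesssim\sqrt{\frac{\log p}{m}}+
\begin{cases}
p^{-1}+p/m&\text{in general},\\
p^{-1}&\text{if $w$ has independent coordinates},\\
p^{-3/2}&\text{if, in addition, (A6) holds and $\Psi''$ is even.}
\end{cases}
\]
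\end{corollary}

The choice $t=p$ recovers \eqref{eq:old}. For independent coordinates, the corollary improves on the zero vector as soon as $m\gg p\log p$, whereas \eqref{eq:old} needs $m\gg p^2$. The next theorem shows that no term of \eqref{eq:new} can be lowered.

\begin{theorem}\label{thm:lower}
Let $\Psi$ satisfy (A3), (A6), $\Psi''>0$ and $\E\Psi'''(Z)\ne0$. Let $p\ge C$, $Cp\le m\le n$ and $\sqrt p\le G\le p$. There is a law of $(y,x)$ satisfying (A1)--(A6), with $\Sigma=I$ and $\Gamma\le CG$, under which the following holds with probability at least $1/3$. Equation \eqref{eq:scale} has a root, and every root gives
\[
\|\hbs-\bp\|_\infty\ge\frac1C\Big(\frac1p+\sqrt{\frac{\log p}{m}}+\frac Gm\Big).
\]
All constants, including those in the assumptions, depend only on $\Psi$. If $G=\sqrt p$, the coordinates of $x$ can be taken independent.
\end{theorem}

An example is logistic regression with an offset, $\Psi(s)=\log(1+e^{s-1})$. Here $\Psi'''$ is odd about $1$ and positive to the left of $1$, so $\E\Psi'''(Z)>0$. Our second main result shows that the correction removes the term $1/p$.

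\begin{theorem}\label{thm:csls}
Assume (A1)--(A6), fix $D\ge1$, and let $p\ge C$ and $m\ge p^2\log p$. With probability at least $1-Cp^{-D}$, all the roots required by Algorithm \ref{alg} exist, and for every choice of them,
\[
\|\hbc-\bp\|_\infty\le C\sqrt{\frac{\log p}{m}} .
\]
\end{theorem}

Neither independence of the coordinates nor a bound on $\|\Sigma^{-1/2}\|_\infty$ is required here. A standard Fano argument shows that the rate is optimal when $m=n$.

\begin{proposition}\label{prop:minimax}
Let $x\sim N(0,I)$, and let $y$ given $x$ follow a canonical exponential family with parameter $\ip{x,\bp}$ and cumulant function $\Psi$, where $\Psi''\le b$. Let $p\ge16$ and $n\ge p\log p$. For every estimator $\hat\beta$ there is $\bp\in[p^{-1/2},2p^{-1/2}]^p$ such that $\|\hat\beta-\bp\|_\infty\ge C^{-1}\sqrt{\log(p)/n}$ with probability at least $1/2$.
\end{proposition}

Consider the independent-coordinate case of Corollary \ref{cor}, with $m=n\ge p\log p$. SLS attains the minimax rate for all admissible losses if and only if $n\lesssim p^2\log p$. For logistic regression it does so at least up to $n\asymp p^3\log p$. CSLS attains the minimax rate for all $n\ge p^2\log p$.

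Lastly, (A4) need not be checked for smooth convex losses with positive curvature.

\begin{proposition}\label{prop:root}
Assume (A1)--(A3), (A5), (A6) and $\Psi''>0$. There are $\bar c,\delta,\upsilon$ and $p_0$, depending only on $\Psi$ and the constants in (A1)--(A2), such that (A4) holds for $p\ge p_0$.
\end{proposition}

\section{Discussion}\label{sec:disc}

We have determined the worst-case sup-norm error of SLS and removed its bias without raising the order of its cost. When $n\gg p^2$, the empirical risk minimizer also estimates each coordinate at rate $n^{-1/2}$ \cite{LSM}. The advantage of CSLS is that, after least squares, it reads only a fraction $1/p$ of the data.

Several limits remain. As in \cite{EBD}, we require bounded $\Psi''$, which excludes Poisson regression. Our examples for the second and third terms of Theorem \ref{thm:lower} are misspecified, as the setting allows. We have not determined whether the term $\Gamma/m$ is needed for correctly specified models. The correction does not address that term, which matters only when $m\ll p^2$. The constants have not been optimized, and we report no experiments.

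\appendix

\section{Proof of Main Results}

We condition on $S$ and $T$, and relabel so that $S=[m]$. Write
\[
\pi=\frac mn,\qquad A=\frac1m\sum_{i\le m}w_iw_i^T,\qquad \hat z=\Sigma^{1/2}\hbo=A^{-1}\frac1n\sum_{i\le n}w_iy_i .
\]
The inverse of a singular matrix is read as zero. Note that $\|\zeta\|_2\le\|y\|_{L^2}\le C$. The lemmas used below are in Appendix \ref{app:aux}.

\begin{proof}[Proof of Proposition \ref{prop:ols}]
Define
\[
\bar\zeta=(1-\pi)\zeta+\frac\pi m\sum_{i\le m}w_iy_i,\qquad z=A^{-1}\bar\zeta .
\]
For $i\le m$, obtain $A_{(i)}$ and $\bar\zeta_{(i)}$ by deleting the $i$th summand, and put $z_{(i)}=A_{(i)}^{-1}\bar\zeta_{(i)}$. With $K=\|\zeta\|_2+1$, let
\[
\cE_i=\{A_{(i)}\succeq I/2,\ \|\bar\zeta_{(i)}\|_2\le K\},\qquad
\cE=\{\|\bar\zeta\|_2\le K\}\cap\bigcap_{i\le m}\cE_i .
\]
The event $\cE_i$ is independent of observation $i$, and on it $\|z_{(i)}\|_2\le2K$. On $\cE$ we have $\|A^{-1}\|_2\le2$ and $\|z\|_2\le2K$. Lemma \ref{lem:basic}, with $s=4\epsilon m$ for a small constant $\epsilon>0$, gives
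\[
\P(\cE^c)\le4(m+1)e^{-4\epsilon m}\le Ce^{-3\epsilon m}.
\]

\emph{Step 1: the rows outside $S$.} We have $\hat z-z=A^{-1}\frac1n\sum_{i>m}(w_iy_i-\zeta)$. Condition on the first $m$ observations and apply Bernstein's inequality on $\cE$. For $1\le t\le\epsilon m$, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:outside}
|\ip{u,\hat z-z}|\le C\sqrt{t/n}.
\end{equation}

\emph{Step 2: deleting one row.} Put $\varepsilon_i=\pi y_i-\ip{w_i,z_{(i)}}$ and $h_i=w_i^TA_{(i)}^{-1}w_i/m\ge0$. On $\cE_i$ we have $A(z-z_{(i)})=w_i\varepsilon_i/m$. The Sherman--Morrison formula then gives
\begin{equation}\label{eq:loo}
z-z_{(i)}=\frac{A_{(i)}^{-1}w_i\,\varepsilon_i}{m(1+h_i)},\qquad
\pi y_i-\ip{w_i,z}=\frac{\varepsilon_i}{1+h_i}.
\end{equation}
Let $F$ and $F_i$ be the projections of $\ip{u,z}$ and $\ip{u,z_{(i)}}$ onto $[-2K,2K]$. Then
\begin{equation}\label{eq:incr}
m|F-F_i|\le|\ip{A_{(i)}^{-1}u,w_i}|\,|\varepsilon_i|\,\one_{\cE_i}+4Km\,\one_{\cE_i^c}.
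\end{equation}
Given the other observations, the first term is a product of two sub-Gaussian variables of bounded norm. It is therefore sub-exponential with bounded norm.

\emph{Step 3: fluctuations.} Let $\cF_i$ be generated by the first $i$ observations. Since $F_i$ does not depend on observation $i$, we have $F-\E F=\sum_{i\le m}d_i$, where
\[
d_i=\E[F-F_i\mid\cF_i]-\E[F-F_i\mid\cF_{i-1}].
\]
By \eqref{eq:incr}, $\E d_i^2\le\E(F-F_i)^2\le C/m^2$. Hence $\Var F\le C/m$ and
\begin{equation}\label{eq:L1}
\E|F_i-\E F|\le C/\sqrt m .
\end{equation}
For a small constant $\lambda\le\epsilon/(4K)$, \eqref{eq:incr} also gives
\[
\E\big[e^{\lambda m|F-F_i|}\mid\cF_{i-1}\big]\le2+e^{\epsilon m}\,\P(\cE_i^c\mid\cF_{i-1}).
\]
Let $\cB_i\in\cF_{i-1}$ be the event that $\P(\cE_i^c\mid\cF_{i-1})\le e^{-\epsilon m}$. By Markov's inequality, all the $\cB_i$ hold except with probability $Cme^{-2\epsilon m}\le Ce^{-\epsilon m}$. On $\cB_i$, Jensen's inequality gives $\E[e^{\lambda m|d_i|}\mid\cF_{i-1}]\le9$. The martingale differences $d_i\one_{\cB_i}$ therefore satisfy
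\[
\E\big[\exp(sm\,d_i\one_{\cB_i})\mid\cF_{i-1}\big]\le e^{Cs^2}\qquad\text{for }|s|\le\lambda/2 .
\]
Chernoff's bound with $s=\pm\frac\lambda2\sqrt{t/m}$ yields
\begin{equation}\label{eq:conc}
\P\big(|F-\E F|>C\sqrt{t/m}\big)\le Ce^{-t},\qquad 1\le t\le\epsilon m .
\end{equation}

\emph{Step 4: the mean.} On $\cE$, the equation $Az=\bar\zeta$ reads
\[
\frac1m\sum_{i\le m}w_i(\pi y_i-\ip{w_i,z})=-(1-\pi)\zeta .
\]
Fix $i\le m$. The event $\cE$ is invariant under permutations of the first $m$ observations, so \eqref{eq:loo} gives
\[
\E\Big[\one_{\cE}\frac{\ip{u,w_i}\varepsilon_i}{1+h_i}\Big]=-(1-\pi)\ip{u,\zeta}\,\P(\cE).
\]
On $\cE_i$, and given the other observations, the variable $\ip{u,w_i}\varepsilon_i$ has bounded second moment and mean $\pi\ip{u,\zeta}-F_i$. By Cauchy--Schwarz, replacing $\one_\cE$ by $\one_{\cE_i}$ costs $O(e^{-\epsilon m})$.

Let $\bar h=\one_{\cE_i}\tr(A_{(i)}^{-1})/m\in[0,2p/m]$. On $\cE_i$, the conditional mean of $h_i$ is $\bar h$ and its conditional variance is at most $(2\Gamma/m)^2$. Since $|(1+h_i)^{-1}-(1+\bar h)^{-1}|\le|h_i-\bar h|$, Cauchy--Schwarz shows that replacing $h_i$ by $\bar h$ costs $O(\Gamma/m)$. We now integrate out observation $i$ and drop the indicator:
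\[
\E\Big[\frac{F_i-\pi\ip{u,\zeta}}{1+\bar h}\Big]=(1-\pi)\ip{u,\zeta}+O\Big(\frac\Gamma m+e^{-\epsilon m}\Big).
\]
By \eqref{eq:L1}, replacing $F_i$ by $\E F$ costs $O(m^{-1/2})$. Thus
\[
\E F=\alpha\ip{u,\zeta}+O\Big(\frac\Gamma m+\frac1{\sqrt m}\Big),\qquad
\alpha=\pi+\frac{1-\pi}{\E[(1+\bar h)^{-1}]}\in\Big[1,1+\frac{2p}m\Big].
\]
Since $F=\ip{u,z}$ on $\cE$, the claim follows from \eqref{eq:outside} and \eqref{eq:conc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Proposition \ref{prop:ols} in the $p$ directions $\Sigma^{-1/2}e_j/\|\Sigma^{-1/2}e_j\|_2$, with $t+\log p$ in place of $t$. With probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:olsinf}
\|\hbo-\bo\|_\infty\le C\Big(\sqrt{\frac{t+\log p}m}+\frac\Gamma m\Big)+\frac{2p}m\|\bo\|_\infty .
\end{equation}
Since $\|\bo\|_\infty\le b\tau/\sqrt p+\Delta$, the last term is $O(m^{-1/2}+\Delta)$.

By Lemma \ref{lem:basic}, $\|\hat z-\zeta\|_2\le C\sqrt{p/m}$ with probability at least $1-Ce^{-p}$. In the notation of Lemma \ref{lem:scale} with $T=[n]$, equation \eqref{eq:scale} reads $\hat f_{\hat z}(c)=1$. That lemma gives, again with probability at least $1-Ce^{-p}$,
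\[
\sup_{0\le c\le\bar c}|\hat f_{\hat z}(c)-f_\zeta(c)|\le C\sqrt{p/m}<\delta .
\]
So $\hat f_{\hat z}(0)=0$ and $\hat f_{\hat z}(\bar c)>1$, and a root exists by continuity. Every root $\hat c\in(0,\bar c]$ satisfies $|f_\zeta(\hat c)-1|\le C\sqrt{p/m}$.

Next, $f_{a\theta}(c_\Psi)=1$, so (A3) gives $|f_\zeta(c_\Psi)-1|\le k\bar c^2\|r\|_2\le C\sqrt p\,\Delta$. By (A4),
\[
|\hat c-c_\Psi|\le C\sqrt p\,(m^{-1/2}+\Delta).
\]
To conclude, insert these bounds and $\|a\bp\|_\infty\le b\tau/\sqrt p$ in
\[
\hbs-\bp=\hat c\,(\hbo-\bo)+\hat c\,(\bo-a\bp)+(\hat c-c_\Psi)\,a\bp .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:csls}]
Put $\nu=\sqrt{p\log(p)/m}$. Then $\nu\le p^{-1/2}$, $\ell\ge p$ and $\sqrt{\log(p)/\ell}\le\nu$. Let
\[
W_i=\ip{w_i,\theta},\qquad \omega_{ij}=1+|w_{ij}|+\|w_i\|_2/\sqrt p .
\]
By Minkowski's inequality, $\|\omega_{ij}\|_{\psi_2}\le C$. With probability at least $1-Cp^{-D}$, all of the following hold:
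\begin{gather}
\|\hbo-\bo\|_\infty\le\frac{C\nu}{\sqrt p},\qquad \|\hS-\Sigma\|_2\le C\nu,\qquad \Big\|\frac1\ell\sum_{i\in T}w_iw_i^T\Big\|_2\le C,\label{eq:ev1}\\
\sup_{0\le c\le\bar c}|\hat f_v(c)-f_{a\theta}(c)|\le C(\|v-a\theta\|_2+\nu)\quad\text{for all }v\in\R^p,\label{eq:ev2}\\
\max_j\frac1\ell\sum_{i\in T}\omega_{ij}^8\le C,\qquad
\max_j\Big|\frac1\ell\sum_{i\in T}H(W_i,w_{ij},\theta_j)-r_j\Big|\le\frac{C\nu}p .\label{eq:ev3}
\end{gather}
Indeed, \eqref{eq:ev1} follows from Lemma \ref{lem:basic} and from \eqref{eq:olsinf}, because $\Gamma\le Cp$ and $p/m\le m^{-1/2}$. Bound \eqref{eq:ev2} is Lemma \ref{lem:scale}. For \eqref{eq:ev3}, apply Lemma \ref{lem:avg} with exponent $D+1$, using \eqref{eq:r} and $|H(W_i,w_{ij},\theta_j)|\le C\omega_{ij}^3/p$. The rest of the argument is deterministic, so $S$ and $T$ may overlap.

\emph{Step 1: rescaling.} Let $\eta^*=a\bp$. By (A4), Lemma \ref{lem:slope} and $\|r\|_2\le C/\sqrt p$, for large $p$ we have $f_{a\theta}'\ge\upsilon/2$ on $[0,\bar c]$ and $f_{a\theta}(\bar c)\ge1+\delta/2$. Also $f_{a\theta}(c_\Psi)=1$.

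The scale equation for a vector $\eta$ is $\hat f_{\Sigma^{1/2}\eta}(c)=1$. By \eqref{eq:ev2}, it has a root in $(0,\bar c]$ whenever $\|\eta-\eta^*\|_2+\nu$ is below a small constant. Every such root satisfies $|c-c_\Psi|\le C(\|\eta-\eta^*\|_2+\nu)$. From $c\eta-\bp=c(\eta-\eta^*)+(c-c_\Psi)\eta^*$ we obtain
\begin{align}
\|c\eta-\bp\|_2&\le C(\|\eta-\eta^*\|_2+\nu),\label{eq:res2}\\
\|c\eta-\bp\|_\infty&\le C(\|\eta-\eta^*\|_\infty+\nu/\sqrt p).\label{eq:resinf}
\end{align}
The second line uses $\|\eta^*\|_\infty\le C/\sqrt p$ and $\|\cdot\|_2\le\sqrt p\,\|\cdot\|_\infty$.

\emph{Step 2: estimating the bias.} Fix a constant $K$. We claim that whenever $e:=\|\beta-\bp\|_2\le K/\sqrt p$,
\begin{equation}\label{eq:contract}
\|\hS^{-1/2}\hat r(\beta)-\Sigma^{-1/2}r\|_2\le C_K\frac{e+\nu}{\sqrt p}.
\end{equation}
The identity $\hS^{1/2}-\Sigma^{1/2}=\int_0^\infty\exp(-s\hS^{1/2})(\hS-\Sigma)\exp(-s\Sigma^{1/2})\,ds$ and \eqref{eq:ev1} give $\|\hS^{\pm1/2}-\Sigma^{\pm1/2}\|_2\le C\nu$. Hence $\hat w_{ij}=w_{ij}+\ip{\mu_j,w_i}$ for vectors $\mu_j$ with $\|\mu_j\|_2\le C\nu$. As $\nu\le p^{-1/2}$, this implies $|\hat w_{ij}|\le C\omega_{ij}$. Likewise, $\vartheta=\hS^{1/2}\beta$ satisfies $\|\vartheta-\theta\|_2\le C_K(e+\nu)$, and so $\|\vartheta\|_\infty\le C_K/\sqrt p$.

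Formula \eqref{eq:Hint} has three factors: $v^2$, $\lambda u^3-u$ and $\Psi'''(s-\lambda uv)$. Change them one at a time, using that $\Psi'''$ is bounded and Lipschitz. This gives
\[
\big|H(\ip{x_i,\beta},\hat w_{ij},\vartheta_j)-H(W_i,w_{ij},\theta_j)\big|
\le C_K\,\omega_{ij}^4\Big(\frac{|\ip{x_i,\beta-\bp}|+|\ip{\mu_j,w_i}|}p+\frac{|\vartheta_j-\theta_j|}{\sqrt p}\Big).
\]
Average over $i\in T$ and use Cauchy--Schwarz with \eqref{eq:ev1} and \eqref{eq:ev3}:
\[
|\hat r_j(\beta)-r_j|\le C_K\Big(\frac{e+\nu}p+\frac{|\vartheta_j-\theta_j|}{\sqrt p}\Big).
\]
Summing squares yields $\|\hat r(\beta)-r\|_2\le C_K(e+\nu)/\sqrt p$. Together with $\|(\hS^{-1/2}-\Sigma^{-1/2})r\|_2\le C\nu/\sqrt p$, this proves \eqref{eq:contract}.

\emph{Step 3: iteration.} Let
\[
d_q=\|\eta^{(q)}-\eta^*-(\hbo-\bo)\|_2 .
\]
Then $d_0=\|\Sigma^{-1/2}r\|_2\le C_0/\sqrt p$ for some $C_0\ge1$, and $d_{q+1}$ is the left side of \eqref{eq:contract} at $\beta=\beta^{(q)}$.

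Suppose that $d_q\le C_0/\sqrt p$. By \eqref{eq:ev1}, $\|\eta^{(q)}-\eta^*\|_2\le d_q+C\nu$, so the root $c_q$ exists for large $p$. By \eqref{eq:res2}, $\|\beta^{(q)}-\bp\|_2\le C_1(d_q+\nu)$. We may thus apply \eqref{eq:contract} with $K=C_1(C_0+1)$ to get
\[
d_{q+1}\le\frac{C_2}{\sqrt p}(d_q+\nu),
\]
where $C_2$ does not depend on $q$. Take $p$ so large that $C_2/\sqrt p\le p^{-1/4}\le1/2$. Then $d_{q+1}\le C_0/\sqrt p$, and the induction continues. Unrolling the recursion and using $p^{-Q/4}\le m^{-1/2}$ gives
\[
d_Q\le p^{-Q/4}d_0+2C_2\nu/\sqrt p\le C\nu/\sqrt p .
\]
Hence $\|\eta^{(Q)}-\eta^*\|_\infty\le C\nu/\sqrt p$ by \eqref{eq:ev1}. Since $\nu/\sqrt p=\sqrt{\log(p)/m}$, the theorem follows from \eqref{eq:resinf}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:root}]
Chebyshev's inequality gives $a\ge a_0:=\frac34\min_{|s|\le2\tau}\Psi''(s)>0$. Take $\bar c=2/a_0$, so that $0<c_\Psi\le\bar c/2$.

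For $c\in[0,\bar c]$ let $g(s)=s\Psi''(cas)$. Then $f_{a\theta}'(c)=\E g'(W)$, and $|g''(s)|\le C(1+|s|)$ almost everywhere. If $\theta=0$, then $f_{a\theta}'=\Psi''(0)>0$. Otherwise, multiply \eqref{eq:stein} by $\theta_j/\|\theta\|_2^2$ and sum over $j$. With $U=W/\|\theta\|_2$, this gives
\[
f_{a\theta}'(c)=\E[U^2\Psi''(caW)]+O(\|\theta\|_\infty).
\]
Since $\E U^2=1$ and $\E U^4\le16\kappa^4$, we have $\E[U^2\one_{\{|U|\le6\kappa^2\}}]\ge1/2$. The expectation in the display is therefore at least half the minimum of $\Psi''$ on $\{|s|\le6\kappa^2\bar cb\tau\}$.

So for large $p$ we have $f_{a\theta}'\ge2\upsilon$ on $[0,\bar c]$, for a constant $\upsilon>0$. As $f_{a\theta}(c_\Psi)=1$, this gives $f_{a\theta}(\bar c)\ge1+\upsilon\bar c$. Lemma \ref{lem:slope} and $\|r\|_2\le C/\sqrt p$ now give (A4), with $\delta=\upsilon\bar c/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
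We give three examples, one for each possible largest term. Below, ``with high probability'' and $O_P$ refer to $p\to\infty$, uniformly in $m$, $n$ and $G$.

In each example $x=w$, and $\theta$ is a unit vector whose nonzero entries are equal and number at least $p/2$. Each example satisfies (A1), (A5) and $\E[wy]=\E[w\Psi'(W)]$. Strict convexity then gives $\bp=\theta$, and Proposition \ref{prop:root} gives (A4). With high probability $I/2\preceq A\preceq2I$, and \eqref{eq:scale} has a root by Theorem \ref{thm:upper}. Every root satisfies $|\hat c|\ge1/b$. Consequently,
\begin{equation}\label{eq:reduce}
\|\hbs-\theta\|_\infty\ge\frac{|\hat z_j|}b\ \ \text{if }\theta_j=0,\qquad
\|\hbs-\theta\|_\infty\ge\frac{|\hat z_1-\hat z_2|}{2b}\ \ \text{if }\theta_1=\theta_2 .
\end{equation}
The first two examples have independent coordinates, so $\Gamma\le C\sqrt p\le CG$. The third case cannot occur when $G=\sqrt p$.

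\medskip
\emph{Case 1: $1/p$ is largest.} Then $m\ge p^2\log p$. Let the first coordinate of $w$ be a standardized Bernoulli$(1/3)$ variable and the others standard normal. Take $\theta=p^{-1/2}(1,\dots,1)$ and $y=\Psi'(W)$. (Any response of bounded sub-Gaussian norm with this conditional mean would do.)

Only the first coordinate has a nonzero third moment. Proposition \ref{prop:leading} gives $|\zeta_1-\zeta_2|=|r_1-r_2|\gtrsim1/p$. Proposition \ref{prop:ols} with $t=\sqrt{\log p}$ shows that, with high probability,
\[
|\hat z_1-\hat z_2|\ge\alpha|\zeta_1-\zeta_2|-\frac{C}{p(\log p)^{1/4}}\gtrsim\frac1p .
\]
Now apply \eqref{eq:reduce}.

\medskip
\emph{Case 2: $\sqrt{\log(p)/m}$ is largest.} Let $w\sim N(0,I)$, and support $\theta$ on the first $\lceil p/2\rceil$ coordinates. Put $y=aW+\xi$, where $a=\E\Psi''(Z)$ and $\xi$ is an independent standard normal variable. By Stein's lemma, $\E[w\Psi'(W)]=a\theta=\E[wy]$.

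Split the design matrix as $[U\ N]$, where $U$ contains the columns in the support of $\theta$. Partition $A$ accordingly, and let $\hat z_N$ be the second block of $\hat z$. Let $Y$ be the response vector, and let $\bar U$ be $U$ with the rows outside $S$ set to zero. Block elimination gives
\[
(A_{22}-A_{21}A_{11}^{-1}A_{12})\,\hat z_N=N^Tv,\qquad v=\frac Yn-\frac1m\bar UA_{11}^{-1}\frac{U^TY}n .
\]
The vector $v$ is independent of the Gaussian matrix $N$, and the Schur complement has norm at most $\|A\|_2$. So $\|\hat z_N\|_2\gtrsim\sqrt p\,\|v\|_2$ with high probability.

We bound $\|v\|_2$ in two ways. First, project $v$ onto the orthogonal complement of the columns of $U$ and $\bar U$. This space has dimension at least $n/2$, and only the noise survives the projection. Thus $\|v\|_2\gtrsim n^{-1/2}$ with high probability. Second, $\|U^TY/n\|_2\ge\frac1n\sum_i\ip{w_i,\theta}y_i\ge a/2$ with high probability. Since $\bar U^T\bar U=mA_{11}$, the triangle inequality gives $\|v\|_2\ge C^{-1}m^{-1/2}-Cn^{-1/2}$. The two bounds together imply $\|v\|_2\gtrsim m^{-1/2}$, and hence $\|\hat z_N\|_2\gtrsim\sqrt{p/m}$.

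For orthogonal $O$, replacing $N$ by $NO$ preserves the law of the data and maps $\hat z_N$ to $O^T\hat z_N$. The direction of $\hat z_N$ is therefore uniform on the sphere, and its sup-norm is $\gtrsim\sqrt{\log(p)/p}$ with high probability. Thus $\|\hat z_N\|_\infty\gtrsim\sqrt{\log(p)/m}$, and \eqref{eq:reduce} applies.

\medskip
\emph{Case 3: $G/m$ is largest.} Then $G\ge\sqrt{m\log p}$. Put $d=\lfloor G/4\rfloor$ and $p_1=p-d-1$. Take independent variables $u\sim N(0,I_{p_1})$, $g\sim N(0,I_d)$, $\xi\sim N(0,1)$ and $B\sim\text{Bernoulli}(1/2)$. Support $\theta$ on the first $p_1$ coordinates, so that $W=p_1^{-1/2}\sum_ju_j$. With $a=\E\Psi''(Z)$, define
\[
w=(u,\ \sqrt2Bg,\ s),\qquad s=(2B-1)\sgn(V),\qquad
(V,y)=\begin{cases}(W,\ aW)&\text{if }\pi<1/2,\\(\xi,\ aW+\xi)&\text{if }\pi\ge1/2.\end{cases}
\]
The three blocks of $w$ are centered, isotropic, uncorrelated and sub-Gaussian. The first is Gaussian, and each of the other two is independent of $(u,\xi)$. This gives (A1), (A5) and $\E[wy]=a\theta=\E[w\Psi'(W)]$.

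To bound $\Gamma$, write $w=w'+se_p$ and let $M$ be symmetric with $\|M\|_2\le1$. Given $B$, the vector $w'$ is Gaussian with covariance at most $2I$. So $w'^TMw'$ has conditional variance $O(p)$, and its two conditional means differ by at most $2d$. The remainder $2s\ip{Me_p,w'}+M_{pp}$ is bounded in $L^2$. Hence $\Gamma\le C(\sqrt p+d)\le CG$.

Let $\mathbf s,\mathbf V\in\R^m$ list the values of $s$ and $V$ on $S$. If $\pi<1/2$, rotate the first block so that $W$ becomes a coordinate. Let $\Pi$ be the projection in $\R^m$ onto the orthogonal complement of all design columns other than $\mathbf s$ and $\mathbf V$. These are the $d$ columns of the second block and $p_2\in\{p_1-1,p_1\}$ Gaussian columns. We claim that, with high probability,
\begin{equation}\label{eq:claim}
|\mathbf s^T\Pi\mathbf V|\gtrsim G .
\end{equation}

Let $\Lambda=\operatorname{diag}(2B_i-1)_{i\le m}$. Then $\mathbf s^T\Pi\mathbf V=\sgn(\mathbf V)^T\Lambda\Pi\mathbf V$, and $\mathbf V$ is a standard normal vector independent of $(\Lambda,\Pi)$. Given $(\Lambda,\Pi)$, this form has mean $\E|Z|\cdot\tr(\Lambda\Pi)$ and variance at most $C\|\Lambda\Pi\|_F^2\le Cm$.

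Now condition on all $(B_i,g_i)$, and let $P$ project onto the columns of the second block. With high probability $P$ has rank $d$. These columns vanish where $B_i=0$, so $\Lambda P=P$. The range of $\Pi$ is a uniformly random subspace of codimension $p_2$ in the range of $I-P$. The conditional mean of $\tr(\Lambda\Pi)$ is therefore
\[
\frac{m-d-p_2}{m-d}\,(\tr\Lambda-d).
\]
Deleting one Gaussian column changes $\Pi$ by a rank-one projection. By the Efron--Stein inequality, the conditional variance of $\tr(\Lambda\Pi)$ is at most $p_2$. Since $\tr\Lambda=O_P(\sqrt m)$, we get $|\mathbf s^T\Pi\mathbf V|\ge d/C-O_P(\sqrt m)$. This proves \eqref{eq:claim}, because $d\gtrsim G\ge\sqrt{m\log p}$.

Let $z$ be as in the proof of Proposition \ref{prop:ols}. If $\pi<1/2$, then $z_p=(1-\pi)a\,e_p^TA^{-1}\theta$. Inverting the $2\times2$ Schur complement for the columns $\mathbf s$ and $\mathbf V$ gives, with high probability,
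\[
|e_p^TA^{-1}\theta|=\frac{m\,|\mathbf s^T\Pi\mathbf V|}{(\mathbf s^T\Pi\mathbf s)(\mathbf V^T\Pi\mathbf V)-(\mathbf s^T\Pi\mathbf V)^2}\ge\frac{|\mathbf s^T\Pi\mathbf V|}{\|\mathbf V\|_2^2}\gtrsim\frac Gm .
\]
If $\pi\ge1/2$, block elimination gives $z_p=T_1+T_2$, where
\[
T_1=(1-\pi)a\,e_p^TA^{-1}\theta,\qquad T_2=\pi\,\frac{\mathbf s^T\Pi\mathbf V}{\mathbf s^T\Pi\mathbf s}.
\]
By \eqref{eq:claim}, $|T_2|\gtrsim G/m$ with high probability. Changing the sign of every $u_i$ preserves the law of the sample, reverses $T_1$ and fixes $T_2$. Hence $\P(|z_p|\ge h)\ge\frac12\P(|T_2|\ge h)$ for all $h>0$.

In both cases $|z_p|\gtrsim G/m$ with probability at least $1/2-o(1)$. By \eqref{eq:outside}, $\hat z_p-z_p=O_P(m^{-1/2})$, which is negligible compared with $G/m$. Since $\theta_p=0$, \eqref{eq:reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
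Put $h=\min\{1,(4b)^{-1/2}\}\sqrt{\log(p)/n}\le p^{-1/2}$. Consider the $p$ parameters $p^{-1/2}(1,\dots,1)+he_j$, which are at mutual sup-norm distance $h$. The Kullback--Leibler divergence between natural parameters $s$ and $s'$ is at most $b(s-s')^2/2$. Any two of the $p$ sample laws therefore have divergence at most $nbh^2\le\frac14\log p$.

By Fano's inequality, every test among them has average error probability at least $\frac34-\log2/\log p\ge\frac12$. An estimator with error below $h/2$ identifies the parameter, and the claim follows.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:basic}
Assume (A1) and $p\le s\le N$. With probability at least $1-4e^{-s}$,
\[
\Big\|\frac1N\sum_{i\le N}w_iw_i^T-I\Big\|_2+\Big\|\frac1N\sum_{i\le N}w_iy_i-\zeta\Big\|_2\le C\sqrt{\frac sN}.
\]
\end{lemma}

\begin{proof}
This is the standard net argument of \cite{Ver}. For a unit vector $u$, the variables $\ip{u,w}^2$ and $\ip{u,w}y$ are sub-exponential with bounded norm. By Bernstein's inequality, each average is within $C\sqrt{s/N}$ of its mean, except with probability $2e^{-4s}$. Take a union bound over a $1/4$-net of the sphere with at most $9^p$ points. Each norm is at most twice the corresponding maximum over the net.
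\end{proof}

\begin{lemma}\label{lem:scale}
Assume (A1) and (A3). Fix $T\subset[n]$ of size $\ell\ge p$ and $v_0$ with $\|v_0\|_2\le C$. Put $\hat f_v(c)=\frac c\ell\sum_{i\in T}\Psi''(c\ip{w_i,v})$. For $1\le t\le\ell$, with probability at least $1-Ce^{-t}$, all $v\in\R^p$ satisfy
\[
\sup_{0\le c\le\bar c}|\hat f_v(c)-f_{v_0}(c)|\le C\big(\|v-v_0\|_2+\sqrt{t/\ell}\big).
\]
\end{lemma}

\begin{proof}
By (A3) and Lemma \ref{lem:basic} with $s=N=\ell$,
\[
|\hat f_v(c)-\hat f_{v_0}(c)|\le k\bar c^2\Big(\frac1\ell\sum_{i\in T}\ip{w_i,v-v_0}^2\Big)^{1/2}\le C\|v-v_0\|_2 .
\]
It remains to bound $X=\sup_c|\hat f_{v_0}(c)-f_{v_0}(c)|$. Let $\sigma_i$ be independent random signs. For a $k$-Lipschitz function $\phi$ with $\phi(0)=0$ and a bounded set $\mathcal U\subset\R^\ell$, the contraction inequality \cite[Theorem 4.12]{LT} states that
\[
\E\sup_{u\in\mathcal U}\Big|\sum_i\sigma_i\phi(u_i)\Big|\le2k\,\E\sup_{u\in\mathcal U}\Big|\sum_i\sigma_iu_i\Big|.
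\]
Symmetrize and take $\phi=\Psi''-\Psi''(0)$. This gives $\E X\le4k\bar c^2\|v_0\|_2/\sqrt\ell$. Changing one observation changes $X$ by at most $2b\bar c/\ell$. By McDiarmid's inequality, $X\le C\sqrt{t/\ell}$ with probability at least $1-e^{-t}$.
\end{proof}

\begin{lemma}\label{lem:slope}
Assume (A1), (A3) and (A6), and let $\|v\|_2\le C$. For all $v'\in\R^p$ and $c\in[0,\bar c]$,
\[
|f_v(c)-f_{v'}(c)|+|f_v'(c)-f_{v'}'(c)|\le C\|v-v'\|_2 .
\]
\end{lemma}

\begin{proof}
We have $f_v'(c)=\E\phi(c\ip{w,v})$, where $\phi(s)=\Psi''(s)+s\Psi'''(s)$. Since $|\phi(s)-\phi(s')|\le k(2+|s|)|s-s'|$, Cauchy--Schwarz bounds the second term. Integrating from $c=0$ bounds the first.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $\xi_1,\dots,\xi_\ell$ be independent copies of $\xi$, where $\ell\ge p$ and $\|\xi\|_{L^s}\le Ms^4$ for all $s\ge2$. For $D\ge1$, with probability at least $1-p^{-D}$,
\[
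\Big|\frac1\ell\sum_i\xi_i-\E\xi\Big|\le CM\sqrt{\frac{\log p}\ell}.
\]
\end{lemma}

\begin{proof}
After doubling $M$ we may assume $\E\xi=0$. Rosenthal's inequality, in the form of \cite[Theorem 4.1]{Pin}, states that for $s\ge2$,
\[
\Big\|\sum_i\xi_i\Big\|_{L^s}\le C\Big(\sqrt{s\ell}\,\|\xi\|_{L^2}+s\,\big\|\max_i|\xi_i|\big\|_{L^s}\Big).
\]
Take $s=4+D\log p$. The second term is at most $Ms^5\ell^{1/4}\le CM\sqrt\ell$, because $\ell\ge p$. Markov's inequality at $e$ times the $L^s$ norm completes the proof.
\end{proof}

\end{document}
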